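\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{A finite-sample Sibuya bound for the self-normalized Ewens-Pitman process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in]0,1[$ and $\theta>-\alpha$, having $K_n$ blocks, of which $K_{r,n}$ have size $r$. For large $n$, the self-normalized process $(K_{r,n}/K_n)_{r\geq1}$ fluctuates like the empirical distribution of an independent sample from the Sibuya distribution. We show that this resemblance has an exact counterpart for every $n$. There is a least integer $d_\alpha$, free of $n$ and $\theta$, such that, given $K_n$, the blocks left after removing the $d_\alpha$ largest ones are stochastically smaller than an independent Sibuya sample. We prove that $d_\alpha\leq\lceil\alpha/(1-\alpha)\rceil$, that $d_\alpha=1$ if and only if $\alpha\leq1/2$, and that
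\[
\lim_{\alpha\to1}(1-\alpha)d_\alpha=\sup_{x\in\dR}\Big(-\frac{f'(x)}{f(x)}\Big),
\]
where $f$ is the Landau density. As an application, we obtain a binomial upper confidence bound for $\alpha$ which is valid for all $n$ and $\theta$.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Ewens-Pitman model; generalized gamma convolution; Landau distribution; Sibuya distribution; stochastic domination}

\section{Introduction}

The Ewens-Pitman model \cite{Pit95,Pit06} is a two-parameter family of laws for a random partition of $[n]=\{1,\ldots,n\}$. Let $K_n$ be the number of blocks and $K_{r,n}$ the number of blocks of size $r$. Given $\mathbf K_n=(K_{1,n},\ldots,K_{n,n})$, the partition is uniformly distributed. For $\alpha\in]0,1[$ and $\theta>-\alpha$, and for nonnegative integers with $\sum rk_r=n$ and $\sum k_r=k$,
\begin{equation}\label{EP}
\dP(\mathbf K_n=(k_1,\ldots,k_n))=\frac{n!\,(1+\theta/\alpha)^{(k-1)}}{\alpha(1+\theta)^{(n-1)}}\prod_{r=1}^n\frac{p_\alpha(r)^{k_r}}{k_r!},
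\qquad p_\alpha(r)=\frac{\alpha(1-\alpha)^{(r-1)}}{r!}.
\end{equation}
Here $(s)^{(j)}=s(s+1)\cdots(s+j-1)$. The sequence $p_\alpha$ is the Sibuya distribution, and we write $F_\alpha$ for its distribution function.

The large-$n$ behavior of the model is well documented. The ratio $K_n/n^\alpha$ has a positive almost sure limit $S_{\alpha,\theta}$, and the proportions $P_{r,n}=K_{r,n}/K_n$ tend almost surely to $p_\alpha(r)$, see \cite{Pit06}. Gaussian fluctuations of $K_n$ and $K_{r,n}$ are studied in \cite{BF24,GW26,Wang26}. For the self-normalized process $(P_{1,n},P_{2,n},\ldots)$, Bercu and Favaro \cite{BF26} obtained the convergence in $\ell^2$
\begin{equation}\label{CLT}
\sqrt{K_n}\big((P_{1,n},P_{2,n},\ldots)-p_\alpha\big)\underset{n\to+\infty}{\overset{\mathcal L}{\longrightarrow}}\mathcal G\big(\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T\big),
\end{equation}
where $\mathcal G(\Gamma)$ is a centered Gaussian process with covariance $\Gamma$.

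The limit in \eqref{CLT} is the one that $K_n$ independent Sibuya variables would produce. The block sizes are not independent, since they add up to $n$, and \eqref{CLT} says nothing about a given $n$. This suggests the following question. \emph{Can the self-normalized process be compared with an independent Sibuya sample by an inequality valid for all $n$, and how many blocks must be set aside for that?} We have not found this question in the literature.

\begin{remark}
Given $K_n=k$, the block sizes are $k$ Sibuya variables conditioned to have sum $n$, so the closest earlier results concern conditioned sums. When a heavy-tailed sum is atypically large, the summands other than the largest are asymptotically independent \cite{AL11,FLS07}. In the Ewens-Pitman model, however, $n$ has the order $K_n^{1/\alpha}$ of a typical sum, and no single block carries it. Exact comparisons are available when the conditioned vector increases stochastically with its sum. Efron \cite{Efr65} proved this monotonicity for log-concave laws, whereas $p_\alpha$ is log-convex. Liggett \cite{Lig00} gave further criteria and applied them to Catalan weights, which correspond to $\alpha=1/2$. For power-law weights of order $r^{-1-\alpha}$, Rafferty, Chleboun and Grosskinsky \cite{RCG18} showed that monotonicity fails if $\alpha>1/2$, and gave evidence for it in an example with $\alpha<1/2$.
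\end{remark}

\subsection{Main result}

Call an integer $d\geq0$ \emph{admissible} if, for every $n\geq1$, one can couple $\mathbf K_n$ with a sequence $(X_i)$ of independent variables with law $p_\alpha$, the sequence being independent of $K_n$, so that almost surely
\begin{equation}\label{DOM}
P_{1,n}+\cdots+P_{r,n}\geq\frac1{K_n}\sum_{i=1}^{K_n-d}\rI_{\{X_i\leq r\}}\qquad\text{for all }r\geq1.
\end{equation}
The sum is empty if $K_n\leq d$. Inequality \eqref{DOM} means that, for all $j\leq K_n-d$, the $j$-th smallest block size is at most the $j$-th smallest of $X_1,\ldots,X_{K_n-d}$.

Admissibility does not depend on $\theta$, because the law of $\mathbf K_n$ given $K_n$ does not. If $d$ is admissible, so is $d+1$. The event $\{K_2=1\}$ shows that $0$ is not admissible. Let $d_\alpha$ be the least admissible integer.

Let $L$ have the Landau distribution, that is, the totally skewed stable law of index one with $\E[e^{-\zeta L}]=e^{\zeta\log\zeta}$ for $\operatorname{Re}\zeta\geq0$. It has infinite mean and a smooth positive density $f$ on $\dR$, see \cite{Zol86}. Put
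\begin{equation}\label{KAPPA}
\kappa=\sup_{x\in\dR}\Big(-\frac{f'(x)}{f(x)}\Big),\qquad\text{where}\qquad
f(x)=\frac1\pi\int_0^\infty e^{-u\log u-xu}\sin(\pi u)\,\rd u.
\end{equation}

\begin{thm}\label{MAIN}
For all $\alpha\in]0,1[$, we have
\begin{equation}\label{UPPER}
d_\alpha\leq\Big\lceil\frac{\alpha}{1-\alpha}\Big\rceil.
\end{equation}
Moreover, $d_\alpha=1$ if and only if $\alpha\leq1/2$, so that $d_\alpha=2$ for $1/2<\alpha\leq2/3$. Finally,
\begin{equation}\label{LIMIT}
\lim_{\alpha\to1}(1-\alpha)d_\alpha=\kappa.
\end{equation}
\end{thm}

Tabulated values of $f$ indicate that $\kappa\simeq0.35$. This value is not used in the proofs. Monotonicity in the sum implies $d_\alpha=1$ by letting the sum tend to infinity, so the threshold $1/2$ is foreshadowed by \cite{Lig00,RCG18}. Theorem \ref{MAIN} shows that an exact comparison survives in the whole range where monotonicity fails, and gives its sharp cost as $\alpha\to1$.

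Every one-sided inequality for an independent sample now transfers to the partition. For instance, if $d$ is admissible, $k>d$ and $2x^2\geq\log2$ with $x>0$, the one-sided Dvoretzky-Kiefer-Wolfowitz inequality of \cite{Mas90} gives
\[
\dP\Big(\sup_{r\geq1}\Big((k-d)F_\alpha(r)-\sum_{j=1}^rK_{j,n}\Big)>x\sqrt{k-d}\ \Big|\ K_n=k\Big)\leq e^{-2x^2}.
\]
No reverse of \eqref{DOM} can hold with a bounded correction, as all blocks are singletons when $K_n=n$. On average, however, \eqref{DOM} loses only a bounded number of blocks.

\begin{cor}\label{GAP}
Let $d$ be admissible and, in a coupling satisfying \eqref{DOM}, let
\[
D_{r,n}=\sum_{j=1}^rK_{j,n}-\sum_{i=1}^{K_n-d}\rI_{\{X_i\leq r\}}\geq0.
\]
Then, for all $n\geq1$ and $r\geq1$,
\[
\E[D_{r,n}]\leq d+\max\Big(\frac\theta\alpha,\ \frac{\Gamma(\theta+1)}{\alpha\Gamma(\alpha+\theta)\Gamma(1-\alpha)}\Big).
\]
\end{cor}

In particular, the finite-dimensional part of \eqref{CLT} reduces to the multinomial central limit theorem, with an error in the counts that is bounded in $\mathbb L^1$.

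\subsection{Estimation of the parameter $\alpha$}

The estimator $\widehat\alpha_n=K_{1,n}/K_n$ is equipped in \cite{BF26} with an asymptotic confidence interval. The guarantees for likelihood methods in \cite{BFN,FV22,Kor25,KMK} are asymptotic as well. Our comparison gives a guarantee for every $n$ that requires only binomial probabilities.

Let $H(j;m,\beta)$ be the probability that a binomial $\mathcal B(m,\beta)$ variable is at most $j$, and let $d(\beta)=\lceil\beta/(1-\beta)\rceil$. For $\gamma\in]0,1[$, define
\[
\overline\alpha_n=\inf\big\{\beta\in]0,1[\ :\ H\big(K_{1,n};(K_n-d(\beta))^+,\beta\big)\leq\gamma\big\},\qquad\inf\emptyset=1.
\]
This is the Clopper-Pearson upper limit \cite{CP34}, with $d(\beta)$ trials removed.

\begin{cor}\label{CONF}
For all $n\geq1$, $\alpha\in]0,1[$ and $\theta>-\alpha$,
\begin{equation}\label{COVER}
\dP(\alpha\leq\overline\alpha_n\,|\,K_n)\geq1-\gamma.
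\end{equation}
Moreover, if $z_{1-\gamma}$ is the standard Gaussian quantile of order $1-\gamma$, then as $n\to+\infty$,
\begin{equation}\label{WALD}
\overline\alpha_n=\widehat\alpha_n+z_{1-\gamma}\sqrt{\frac{\widehat\alpha_n(1-\widehat\alpha_n)}{K_n}}+o\Big(\frac1{\sqrt{K_n}}\Big)\qquad\text{a.s.}
\end{equation}
\end{cor}

Thus, compared with the one-sided version of the interval in \cite{BF26}, finite-sample validity costs nothing to first order. Theorem \ref{MAIN} and \eqref{COVER} only involve the law given $K_n$. They therefore also hold when $\theta$ depends on $n$, and for every Gibbs-type partition of index $\alpha$ in the sense of \cite{GP06}.

\subsection{Organization of the paper}

Theorem \ref{MAIN} is proved in Section \ref{S2}. We obtain \eqref{UPPER} by removing the oldest blocks, and the lower bounds by counting singletons. The sharp upper bound in \eqref{LIMIT} needs a second removal rule, based on latent marks. Section \ref{S3} lists open questions, and the appendix contains the proofs of the two corollaries.

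\section{Proof of Theorem \ref{MAIN}}\label{S2}

Throughout, $\veps=1-\alpha$, and $c_s(y)=(s)^{(y)}/y!$ is the coefficient of $z^y$ in $(1-z)^{-s}$. The \emph{excess} of a block is its size minus one. For $y\geq0$, let
\begin{equation}\label{V}
v(y)=p_\alpha(y+1)=\frac{\alpha\,c_\veps(y)}{y+1},\qquad\text{so that}\qquad\sum_{y=0}^\infty v(y)z^y=\frac{1-(1-z)^\alpha}{z}.
\end{equation}
Denote by $v_k$ the $k$-th convolution power of $v$. Given $K_n=k$, list the excesses in uniformly random order as $(Y_1,\ldots,Y_k)$, and put $m=n-k$. A profile $(k_1,\ldots,k_n)$ has $k!/\prod k_r!$ orderings, so \eqref{EP} gives the classical representation \cite{Pit06}
\begin{equation}\label{COND}
\dP(Y_1=y_1,\ldots,Y_k=y_k\,|\,K_n=k)=\frac{v(y_1)\cdots v(y_k)}{v_k(m)}\,\rI_{\{y_1+\cdots+y_k=m\}}.
\end{equation}

\subsection{A comparison criterion}

We write $\preceq$ for the usual stochastic order. We shall often use the following elementary fact: multiplying a law on $\{0,1,\ldots\}$ by a nonnegative nonincreasing function and renormalizing gives a stochastically smaller law. The next lemma is the standard sequential coupling, see for instance \cite{LSS97}.

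\begin{lem}\label{SEQ}
Let $(Y_1,\ldots,Y_j)$ be a vector of nonnegative integer-valued random variables.
\begin{itemize}
\item[(a)] If the conditional law of each coordinate given the others is always $\preceq v$, then there is a coupling with independent $Y_1^*,\ldots,Y_j^*$ of law $v$ such that $Y_i\leq Y_i^*$ for all $i$.
\item[(b)] If each coordinate vanishes with conditional probability at least $\beta$ given the others, then the number of vanishing coordinates is stochastically larger than $\mathcal B(j,\beta)$.
\end{itemize}
\end{lem}

\begin{proof}
The law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$ is a mixture of its laws given all other coordinates, so it obeys the same bound. Generate the $Y_i$ successively by applying the conditional quantile functions to independent uniform variables $U_i$. In case (a), let $Y_i^*$ be the quantile of $v$ at $U_i$. In case (b), $Y_i=0$ whenever $U_i\leq\beta$.
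\end{proof}

Hence $d$ is admissible if, for all $n\geq k>d$, one can remove $d$ blocks so that the retained excesses satisfy the hypothesis of (a) given $K_n=k$. The removal may be randomized, and we may condition on auxiliary variables. Indeed, take $X_i=Y_i^*+1$ for $i\leq k-d$ and complete the sequence with independent copies. Then \eqref{DOM} holds. The conditional law of $(X_i)$ depends neither on $k$ nor on the auxiliary variables, so $(X_i)$ is an independent Sibuya sequence which is independent of $K_n$.

\subsection{The removal of the oldest blocks}

\begin{lem}\label{OLD}
Let $n\geq k>d\geq1$ and condition on $K_n=k$. Remove the first $d$ blocks in the order of their least elements, and list the other blocks in uniformly random order. Let $\rho$ be the conditional law of one retained excess given the other retained excesses.
\begin{itemize}
\item[(a)] If $\alpha\leq d/(d+1)$, then $\rho\preceq v$.
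\item[(b)] For all $\alpha\in]0,1[$, we have $\rho(0)\geq\min(\alpha,d/(d+1))$.
\end{itemize}
\end{lem}

\begin{proof}
The partition is uniform given its block sizes, so the removed blocks are successive size-biased picks. By \eqref{V}, we have $(y+1)v(y)=\alpha c_\veps(y)$. It then follows from \eqref{COND} that the law of the retained excesses $(y_{d+1},\ldots,y_k)$ is proportional to
\[
W\Big(m-\sum_{i>d}y_i\Big)\prod_{i>d}v(y_i),\qquad
W(t)=\sum_{y_1+\cdots+y_d=t}\ \prod_{j=1}^d\frac{c_\veps(y_j)}{n-j+1-y_1-\cdots-y_{j-1}},
\]
with $W(t)=0$ for $t<0$.

Put $\delta=d\veps$. Consider a P\'olya urn with $d$ colors, each of initial weight $\veps$, and let $V_j(t)$ count the draws of color $j$ up to time $t$. The probability that $(V_1(t),\ldots,V_d(t))=(y_1,\ldots,y_d)$ is $\prod_jc_\veps(y_j)/c_\delta(t)$. Hence, for $0\leq t\leq m$,
\[
W(t)=c_\delta(t)h(t),\qquad h(t)=\E\Big[\prod_{j=1}^d\frac1{n-j+1-V_1(t)-\cdots-V_{j-1}(t)}\Big].
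\]
All denominators are at least $k-d+1$, and each $V_j$ is nondecreasing. So $h$ is nondecreasing.

Now $\rho(y)$ is proportional to $v(y)c_\delta(t-y)h(t-y)$ on $\{0,\ldots,t\}$, for some $0\leq t\leq m$. Since $h(t-y)$ is nonincreasing in $y$, we get $\rho\preceq\rho_t$, where
\begin{equation}\label{RHO}
\rho_t(y)=\frac{v(y)c_\delta(t-y)}{C_t}\,\rI_{\{y\leq t\}},\qquad C_t=c_\delta(t+1)-c_{\delta-\alpha}(t+1).
\end{equation}
The value of $C_t$ is found by multiplying the generating function in \eqref{V} by $(1-z)^{-\delta}$. The condition $\alpha\leq d/(d+1)$ means that $\delta\geq\alpha$, and we distinguish three cases.

If $\delta\geq1$, then $c_\delta$ is nondecreasing. So $c_\delta(t-y)\rI_{\{y\leq t\}}$ is nonincreasing in $y$, and $\rho_t\preceq v$.

If $\alpha\leq\delta<1$, then $c_\delta$ is decreasing and $c_{\delta-\alpha}\geq0$. Thus $C_t\leq c_\delta(t+1)\leq c_\delta(t-y)$ for $0\leq y\leq t$. Therefore $\rho_t\geq v$ on $\{0,\ldots,t\}$, and $\rho_t$ has no mass beyond $t$. Again $\rho_t\preceq v$. This proves (a). As $v(0)=\alpha$, it also proves (b) when $\delta\geq\alpha$.

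Finally, let $\delta<\alpha$. Since $1+\delta-\alpha=\delta+\veps$, formula \eqref{RHO} gives
\[
\frac{C_t}{c_\delta(t)}=\frac1{t+1}\Big(t+\delta+(\alpha-\delta)\prod_{j=0}^{t-1}\Big(1+\frac{\veps}{d\veps+j}\Big)\Big).
\]
The $j$-th factor is at most $1+1/(d+j)$, so the product is at most $1+t/d$. Using the identity $1+(\alpha-\delta)/d=\alpha(d+1)/d$, we find
\[
\frac{C_t}{c_\delta(t)}\leq\frac1{t+1}\Big(\alpha+\frac{\alpha(d+1)}d\,t\Big)\leq\frac{\alpha(d+1)}d.
\]
Hence $\rho(0)\geq\rho_t(0)=\alpha c_\delta(t)/C_t\geq d/(d+1)$, which completes the proof of (b).
\end{proof}

Lemmas \ref{SEQ}(a) and \ref{OLD}(a) show that every integer $d\geq\alpha/(1-\alpha)$ is admissible. This proves \eqref{UPPER}.

\subsection{The lower bounds}

Let $Z_\alpha$ be the positive stable variable with $\E[e^{-sZ_\alpha}]=e^{-s^\alpha}$, and let $g_\alpha$ be its density.

\begin{lem}\label{NEC}
If $d$ is admissible, then
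\begin{equation}\label{MEAN}
k\,v_{k-1}(m)\geq(k-d)\,v_k(m)\qquad\text{for all }k>d\text{ and }m\geq0,
\end{equation}
and the function $x\mapsto x^{1+\alpha d}g_\alpha(x)$ is nondecreasing on $]0,\infty[$.
\end{lem}

\begin{proof}
By \eqref{COND}, we have $\E[K_{1,n}\,|\,K_n=k]=k\alpha v_{k-1}(m)/v_k(m)$. Inequality \eqref{DOM} with $r=1$ bounds this below by $\alpha(k-d)$, which is \eqref{MEAN}. In other words, $v_k(m)/\binom kd$ is nonincreasing in $k\geq d$ for each $m$.

By \eqref{V}, the sum of $k$ independent variables with law $v$, divided by $k^{1/\alpha}$, converges in law to $Z_\alpha$. Since $v$ has span one, Gnedenko's local limit theorem \cite[\S50]{GK54} gives
\[
\lim_{k\to+\infty}\ \sup_{m\geq0}\big|k^{1/\alpha}v_k(m)-g_\alpha(mk^{-1/\alpha})\big|=0.
\]
Fix $x>0$ and take $k=\lfloor(m/x)^\alpha\rfloor$. Then
\[
\lim_{m\to+\infty}\frac{m^{1+\alpha d}\,v_k(m)}{d!\binom kd}=x^{1+\alpha d}g_\alpha(x).
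\]
As $k$ is nonincreasing in $x$, the limit is nondecreasing in $x$.
\end{proof}

\begin{lem}\label{LOW}
If $\alpha>1/2$, then $d_\alpha\geq2$. Moreover, $\liminf_{\alpha\to1}(1-\alpha)d_\alpha\geq\kappa$.
\end{lem}

\begin{proof}
The first assertion rests on a two-block computation of the kind used in \cite{RCG18}. Squaring the generating function in \eqref{V} gives $v_2(m)=2v(m+1)+c_{-2\alpha}(m+2)$. So \eqref{MEAN} with $d=1$ and $k=2$ would require
\[
c_{-2\alpha}(m+2)\leq2\big(v(m)-v(m+1)\big)=\frac{2(1+\alpha)v(m)}{m+2}=O(m^{-2-\alpha}).
\]
For $1/2<\alpha<1$, the left side is equivalent to $m^{-1-2\alpha}/\Gamma(-2\alpha)$, and $\Gamma(-2\alpha)>0$. Since $1+2\alpha<2+\alpha$, the inequality fails for large $m$.

For the second assertion, let $L_\alpha=\veps^{-1}\log Z_\alpha-\log\veps$. Recall from \cite{Zol86} that $\E[Z_\alpha^{-s}]=\Gamma(1+s/\alpha)/\Gamma(1+s)$ for $\operatorname{Re}s\geq0$. For purely imaginary $\zeta\neq0$, Stirling's formula yields, as $\alpha\to1$,
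\[
\E[e^{-\zeta L_\alpha}]=\veps^\zeta\,\frac{\Gamma(1+\zeta/\veps+\zeta/\alpha)}{\Gamma(1+\zeta/\veps)}=\veps^\zeta\Big(\frac\zeta\veps\Big)^{\zeta/\alpha}(1+o(1))\longrightarrow e^{\zeta\log\zeta}.
\]
Thus $L_\alpha$ converges in law to $L$.

By Lemma \ref{NEC}, the density of $L_\alpha$ multiplied by $e^{\alpha\veps d_\alpha x}$ is nondecreasing in $x$. Hence, for every bounded interval $J$ and every $s>0$,
\[
\dP(L_\alpha\in J+s)\geq e^{-\alpha\veps d_\alpha s}\,\dP(L_\alpha\in J).
\]
Let $\lambda=\liminf\veps d_\alpha$, which is at most $1$ by \eqref{UPPER}. Passing to the limit along a subsequence and then shrinking $J$, we obtain $f(x+s)\geq e^{-\lambda s}f(x)$ for all $x\in\dR$ and $s>0$. Therefore $\lambda\geq\kappa$.
\end{proof}

In particular, $0<\kappa\leq1$. It only remains to prove that $\limsup\veps d_\alpha\leq\kappa$.

\subsection{The removal of blocks by latent marks}

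We use the known representation of the Sibuya law as a mixture of geometric laws, see for instance \cite{Dev93}. Let $\nu$ be the finite measure on $]0,\infty[$ given by
\[
\nu(\rd b)=\frac{b^{\alpha-1}}{1+b}\,\rd b.
\]
A beta integral shows that $v(y)$ is proportional to $\int b(1+b)^{-y-1}\nu(\rd b)$. The geometric law $y\mapsto b(1+b)^{-y-1}$ decreases stochastically as $b$ increases. For $a>0$, put
\[
w_a(y)=\int_0^a\frac{b\,\nu(\rd b)}{(1+b)^{y+1}},\qquad\widetilde w_a(y)=\int_a^\infty\frac{b\,\nu(\rd b)}{(1+b)^{y+1}}.
\]
Given an integer $d\geq1$, let $W_a$ be the $d$-th convolution power of $w_a$.

\begin{lem}\label{MARK}
Assume that for every $a>0$ there exists $\lambda\in]0,a[$ such that
\begin{equation}\label{A}
W_a(t)\leq(1+\lambda)W_a(t+1)\qquad\text{for all }t\geq0,
\end{equation}
and
\begin{equation}\label{B}
\frac\lambda{1+\lambda}\int_\tau^\infty\frac{\nu(\rd u)}u\leq\nu(]0,\tau[),\qquad\text{where }\tau=\frac{a-\lambda}{1+\lambda}.
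\end{equation}
Then $d+1$ is admissible.
\end{lem}

\begin{proof}
Let $n\geq k>d+1$. Take independent pairs $(B_i,Y_i)$ for $1\leq i\leq k$, where the mark $B_i$ has law proportional to $\nu$ and $\dP(Y_i=y\,|\,B_i=b)=b(1+b)^{-y-1}$. Condition on $Y_1+\cdots+Y_k=m$. The excesses then have law \eqref{COND}. Remove the $d+1$ blocks with the smallest marks.

Condition further on the set $J$ of indices of the $d$ smallest marks, on the index $i_0$ of the next one, on $B_{i_0}=a$ and on $Y_{i_0}$. Integrating out the other marks, we see that the law of $(Y_i)_{i\neq i_0}$ is proportional to
\[
\prod_{i\in J}w_a(y_i)\prod_{i\notin J\cup\{i_0\}}\widetilde w_a(y_i)
\]
on the vectors with sum $m-Y_{i_0}$. So the law $\rho$ of one retained excess, given the other retained excesses, is proportional to $\widetilde w_a(y)W_a(t-y)\rI_{\{y\leq t\}}$ for some $t\geq0$.

By \eqref{A}, the function $(1+\lambda)^{-y}W_a(t-y)\rI_{\{y\leq t\}}$ is nonincreasing in $y$. Hence $\rho\preceq\widetilde\rho$, where $\widetilde\rho(y)$ is proportional to $(1+\lambda)^y\widetilde w_a(y)$. This sequence is summable because $\lambda<a$.

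Put $\ell=\lambda/(1+\lambda)$ and substitute $b=\lambda+(1+\lambda)u$ in the integral defining $\widetilde w_a$. As $1+b=(1+\lambda)(1+u)$ and $b=(1+\lambda)(u+\ell)$, we find that $\widetilde\rho(y)$ is proportional to
\[
\int_\tau^\infty\frac{(u+\ell)^\alpha}{(1+u)^{y+2}}\,\rd u=\int_0^\infty\frac{u\,\widetilde\nu(\rd u)}{(1+u)^{y+1}},\qquad
\widetilde\nu(\rd u)=\Big(1+\frac\ell u\Big)^\alpha\rI_{\{u>\tau\}}\,\nu(\rd u).
\]
Since $(1+\ell/u)^\alpha\leq1+\ell/u$, condition \eqref{B} implies that the total mass of $\widetilde\nu$ is at most that of $\nu$. After both measures are normalized, the density of $\widetilde\nu$ with respect to $\nu$ is therefore zero on $]0,\tau]$ and at least one on $]\tau,\infty[$. So the normalized $\widetilde\nu$ is stochastically larger than the normalized $\nu$. This gives $\widetilde\rho\preceq v$, and Lemma \ref{SEQ}(a) applies.
\end{proof}

\subsection{A shape property}

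Let $B_1,\ldots,B_d$ have law proportional to the restriction of $\nu$ to $]0,a[$, let $E_1,\ldots,E_d$ be standard exponential, and take all these variables independent. Let $f_T$ be the density of
\[
T=\frac{E_1}{B_1}+\cdots+\frac{E_d}{B_d}.
\]
The Laplace transform of $T$ is $\Phi^d$, where $\Phi(\zeta)=\E[B_1/(B_1+\zeta)]$.

A Poisson variable with random mean $E_1/b$ has the geometric law $b(1+b)^{-y-1}$. Hence $W_a(t)$ is proportional to $\E[e^{-T}T^t/t!]$. It follows that $(1+\lambda)^tW_a(t)$ is proportional to the mean of $e^{\lambda x}f_T(x)$ under the gamma law with shape $t+1$ and rate $1+\lambda$. These gamma laws increase stochastically with $t$. Consequently,
\begin{equation}\label{SUFF}
f_T'+\lambda f_T\geq0\ \text{ on }]0,\infty[\qquad\text{implies \eqref{A}.}
\end{equation}
This inequality is needed on the whole half-line, while a limit theorem for $T$ only controls its bulk. The next lemma bridges the gap. Its factorization argument is borrowed from the theory of bell-shaped densities \cite{Kwa20,Sim15}.

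\begin{lem}\label{SHAPE}
For $\xi>0$, the quantity $-\log|\E[e^{i\xi T}]|$ is a convex function of $\log\xi$. Moreover, for each $\lambda\in\dR$, the set $\{x>0:f_T'(x)+\lambda f_T(x)<0\}$ is an interval, possibly empty.
\end{lem}

\begin{proof}
The variable $\log B_1$ has a log-concave density, proportional to $e^{\alpha s}/(1+e^s)$ on $s<\log a$. By a theorem of Roynette, Vallois and Yor \cite{RVY09}, in the form of \cite[Proposition 2 and Theorem 1]{BB17}, this property implies that $E_1/B_1$ is a generalized gamma convolution. That is,
\[
\Phi(\zeta)=\exp\Big(-\omega\zeta-\int_0^\infty\log\Big(1+\frac\zeta u\Big)U(\rd u)\Big),\qquad\operatorname{Re}\zeta\geq0,
\]
for some $\omega\geq0$ and some measure $U$ on $]0,\infty[$. As $\zeta\Phi(\zeta)\to\E[B_1]\in]0,\infty[$ when $\zeta\to+\infty$, we must have $\omega=0$, and $U$ has total mass one. The first assertion follows from
\[
-\log|\E[e^{i\xi T}]|=\frac d2\int_0^\infty\log\Big(1+\frac{\xi^2}{u^2}\Big)U(\rd u).
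\]

For $1\leq l\leq d-1$, let $u_l=\inf\{u:U(]0,u])\geq l/d\}$, which lies in $]0,\infty[$. The function
\[
\phi(u)=d\cdot U(]0,u])-\sum_{l=1}^{d-1}\rI_{\{u\geq u_l\}}
\]
takes its values in $[0,1]$. Since $\log(1+\zeta/s)=\int_s^\infty\zeta\,\rd u/(u(u+\zeta))$, we have, for $\zeta>0$,
\begin{equation}\label{FACT}
\Phi(\zeta)^d=\exp\Big(-\int_0^\infty\frac{\zeta\,\phi(u)}{u(u+\zeta)}\,\rd u\Big)\prod_{l=1}^{d-1}\frac{u_l}{u_l+\zeta}.
\end{equation}
Steutel's theorem \cite[Section VI.3]{SvH04} states that, when $0\leq\phi\leq1$ and the integral converges, the exponential factor in \eqref{FACT} is the Laplace transform of a mixture of exponential laws, possibly with an atom at zero. Here this factor is equivalent to a positive constant times $1/\zeta$ at infinity. So there is no atom, and the mixture has a smooth log-convex density $f_0$ on $]0,\infty[$ with $f_0(0+)<\infty$.

Let $f_l$ be the convolution of $f_{l-1}$ with the exponential density of rate $u_l$, so that $f_T=f_{d-1}$. Put $\psi_l=f_l'+\lambda f_l$. Since $f_0'/f_0$ is nondecreasing, $\{\psi_0<0\}$ is an interval. For $l\geq1$, the relations $f_l'=u_l(f_{l-1}-f_l)$ and $f_l(0+)=0$ give
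\[
e^{u_lx}\psi_l(x)=u_lf_{l-1}(0+)+u_l\int_0^xe^{u_ly}\psi_{l-1}(y)\,\rd y.
\]
If $\{\psi_{l-1}<0\}$ is an interval, the right side starts from a nonnegative value and is successively nondecreasing, decreasing and nondecreasing, some of these phases being possibly absent. Thus $\{\psi_l<0\}$ is an interval, and the second assertion follows by induction.
\end{proof}

\subsection{The Landau limit}

\begin{lem}\label{LANDAU}
Let $(\alpha,d,a)$ vary along a sequence such that $\alpha\to1$, $d\veps\to\kappa_1\in]0,\infty[$ and $a\to a_*\in[0,\infty[$. Let $\kappa_0>\kappa$. Then \eqref{A} eventually holds with
\begin{equation}\label{LAMBDA}
\lambda=\frac{\kappa_0\,a\mu}d,\qquad\text{where}\qquad\mu=\int_0^1\frac{u^{\alpha-1}}{1+au}\,\rd u.
\end{equation}
\end{lem}

\begin{proof}
Put $\eta=\mu/d$. The limit of $\mu$ is $\int_0^1(1+a_*u)^{-1}\rd u\in]0,1]$, so $\eta$ has the order of $\veps$ and $\eta^{-\veps}\to1$. For $\zeta\neq0$ with $\operatorname{Re}\zeta\geq0$, we have
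\[
1-\Phi(a\eta\zeta)=\frac{\zeta I(\zeta)}d,\qquad I(\zeta)=\int_0^1\frac{u^{\alpha-1}\,\rd u}{(u+\eta\zeta)(1+au)}.
\]
Splitting the integral at $u=\eta$ gives $I(1)\leq\eta^{-\veps}(1/\alpha-\log\eta)=O(\log d)$. By the substitution $u=\eta s$ and dominated convergence,
\[
I(\zeta)-I(1)=\eta^{-\veps}\int_0^{1/\eta}\frac{s^{\alpha-1}}{1+a\eta s}\Big(\frac1{s+\zeta}-\frac1{s+1}\Big)\rd s\longrightarrow-\log\zeta.
\]
Therefore the variable $\widetilde T=a\eta T-I(1)$ satisfies
\begin{equation}\label{CF}
\E[e^{-\zeta\widetilde T}]=\exp\Big(-\zeta\big(I(\zeta)-I(1)\big)+O\Big(\frac{\log^2d}d\Big)\Big)\longrightarrow e^{\zeta\log\zeta}.
\end{equation}

We next upgrade \eqref{CF} to convergence of the density $\widetilde f$ of $\widetilde T$ and of its derivative. By Lemma \ref{SHAPE}, the function $\Lambda(s)=-\log|\E[\exp(ie^s\widetilde T)]|$ is convex. It is nonnegative, and it converges pointwise to $\pi e^s/2$ by \eqref{CF}. Since $\pi(e^2-e)/2>3$, we eventually have $\Lambda(2)-\Lambda(1)\geq3$, and hence $\Lambda(s)\geq3(s-2)$ for all $s\geq2$. Thus
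\[
|\E[e^{i\xi\widetilde T}]|\leq\min\big(1,e^6|\xi|^{-3}\big)\qquad\text{for all }\xi\in\dR.
\]
Fourier inversion and dominated convergence show that $\widetilde f\to f$ and $\widetilde f'\to f'$ uniformly on $\dR$.

Fix $\lambda_0\in]0,\kappa[$. By \eqref{KAPPA}, the function $f'+\lambda_0f$ is negative at some point $x_0$. It is positive at some $x_-<x_0$, because $f$ is positive and vanishes at $-\infty$. It is also positive at some $x_+>x_0$, for otherwise $f$ would decay exponentially, whereas $L$ has infinite mean.

By Lemma \ref{SHAPE}, the set $\{\widetilde f'+\lambda_0\widetilde f<0\}$ is an interval. Eventually it contains $x_0$ but neither $x_-$ nor $x_+$, so it is included in $[x_-,x_+]$. As $\kappa_0>\lambda_0$, we get $\widetilde f'+\kappa_0\widetilde f\geq0$ outside $[x_-,x_+]$. On this compact interval, $\widetilde f'+\kappa_0\widetilde f$ converges uniformly to $f'+\kappa_0f\geq(\kappa_0-\kappa)f>0$. Hence, eventually, $\widetilde f'+\kappa_0\widetilde f\geq0$ on all of $\dR$. This means that $f_T'+\kappa_0a\eta f_T\geq0$, and \eqref{SUFF} completes the proof.
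\end{proof}

\subsection{The sharp upper bound}

\begin{lem}\label{SHARP}
Let $\kappa_1>\kappa$ and $d=\lceil\kappa_1/\veps\rceil$. Then $d+1$ is admissible for all $\alpha$ close enough to $1$.
\end{lem}

\begin{proof}
Suppose not. By Lemma \ref{MARK}, there is a sequence of pairs $(\alpha,a)$ with $\alpha\to1$ for which no $\lambda\in]0,a[$ satisfies both \eqref{A} and \eqref{B}. We may assume that $a\to a_*\in[0,\infty]$. In each case we exhibit a suitable $\lambda$, which is a contradiction.

Assume first that $a_*<\infty$. Fix $\kappa_0\in]\kappa,\kappa_1[$ and define $\lambda$ by \eqref{LAMBDA}. Then \eqref{A} eventually holds by Lemma \ref{LANDAU}. Moreover, $\lambda\to0$, $\lambda/a\to0$ and $\tau/a\to1$. If $a_*>0$, the left side of \eqref{B} tends to $0$ and the right side tends to $\log(1+a_*)>0$. If $a_*=0$, then $\mu\to1$, and we use the bounds
\[
\int_\tau^\infty\frac{\nu(\rd u)}u\leq\frac{\tau^{\alpha-1}}\veps,\qquad\nu(]0,\tau[)\geq\frac{\tau^\alpha}{1+\tau}.
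\]
The ratio of the left side of \eqref{B} to its right side is then at most
\[
\frac{\lambda(1+\tau)}{\veps\tau}=\frac{\kappa_0\mu}{d\veps}\cdot\frac a\tau\,(1+\tau)\longrightarrow\frac{\kappa_0}{\kappa_1}<1.
\]
So \eqref{B} eventually holds in both situations.

Assume now that $a_*=\infty$, and take $\lambda=8\log(1+a)$, which is eventually smaller than $a$. For $a\geq1$,
\[
w_a(0)=\int_0^a\frac{b^\alpha\,\rd b}{(1+b)^2}\leq\log(1+a),\qquad w_a(1)\geq\int_0^1\frac{b\,\rd b}{(1+b)^3}=\frac18.
\]
The sequence $w_a$ is log-convex by the Cauchy-Schwarz inequality. Hence $w_a(y)/w_a(y+1)\leq w_a(0)/w_a(1)\leq\lambda$ for all $y\geq0$. Convolving with the $(d-1)$-th convolution power of $w_a$ gives $W_a(t)\leq\lambda W_a(t+1)$, and so \eqref{A}. Finally, $\tau\to\infty$. For $\tau\geq2$, the left side of \eqref{B} is at most $1/\tau\leq1/2$, while the right side is at least $\nu(]0,1[)\geq\log2$. So \eqref{B} eventually holds as well.
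\end{proof}

Lemma \ref{SHARP} gives $\limsup_{\alpha\to1}(1-\alpha)d_\alpha\leq\kappa$. Together with \eqref{UPPER} and Lemma \ref{LOW}, this completes the proof of Theorem \ref{MAIN}. \qed

\section{Conclusion}\label{S3}

Up to a number of blocks that depends on $\alpha$ alone, an Ewens-Pitman partition of any size is dominated by an independent Sibuya sample. We have determined the optimal number exactly for $\alpha\leq2/3$, and to first order as $\alpha\to1$.

We have not determined $d_\alpha$ for a given $\alpha>2/3$. Let $d_\alpha^*$ be the least integer $d$ for which $x^{1+\alpha d}g_\alpha(x)$ is nondecreasing. Lemma \ref{NEC} gives $d_\alpha^*\leq d_\alpha$. The limiting argument of Lemma \ref{LOW} applies to $d_\alpha^*$, so $d_\alpha^*/d_\alpha\to1$ as $\alpha\to1$. Is it true that $d_\alpha=d_\alpha^*$ for every $\alpha$?

Our coupling is built for one value of $n$ at a time, and \eqref{COVER} concerns a sample size fixed in advance. A comparison along the whole sequential construction of the partition could lead to confidence bounds that remain valid under optional stopping.

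Finally, Corollary \ref{GAP} controls only the mean of the defect $D_{r,n}$. Exponential tail bounds for a suitable coupling would turn \eqref{DOM} into a sharp two-sided comparison when $\theta$ is bounded.

\appendix
\section{Proofs of the corollaries}

\subsection{Proof of Corollary \ref{GAP}}

Put $A_n=(\alpha+\theta)^{(n)}/\big(\alpha(\theta+1)^{(n-1)}\big)$. The first moments of the block counts are \cite{BF24,BF26}
\[
\E[K_n]=A_n-\frac\theta\alpha,\qquad\E[K_{j,n}]=p_\alpha(j)A_nR_{j,n},\qquad R_{j,n}=\prod_{i=n-j}^{n-1}\frac{i+1}{i+\alpha+\theta}
\]
for $j\leq n$, and we set $R_{j,n}=0$ for $j>n$. Since $(X_i)$ is independent of $K_n$, the second sum in $D_{r,n}$ has mean $F_\alpha(r)\E[(K_n-d)^+]\geq F_\alpha(r)(\E[K_n]-d)$. As $d+\theta/\alpha>0$, we deduce that
\[
\E[D_{r,n}]\leq d+\frac\theta\alpha+A_n\sum_{j=1}^rp_\alpha(j)(R_{j,n}-1).
\]
If $\alpha+\theta\geq1$, then all $R_{j,n}\leq1$, and $\E[D_{r,n}]\leq d+\theta/\alpha$.

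If $\alpha+\theta<1$, then $R_{j,n}>1$ exactly when $j\leq n$. The last term is thus largest for $r=n$, where it equals $\E[K_n]-A_nF_\alpha(n)$. Since $1-F_\alpha(n)=c_\veps(n)$, we get $\E[D_{r,n}]\leq d+A_nc_\veps(n)$. Moreover,
\[
\frac{A_{n+1}c_\veps(n+1)}{A_nc_\veps(n)}=1+\frac{\alpha(1-\alpha-\theta)}{(n+1)(n+\theta)}>1.
\]
So $A_nc_\veps(n)$ is bounded by its limit $\Gamma(\theta+1)/(\alpha\Gamma(\alpha+\theta)\Gamma(1-\alpha))$. \qed

\subsection{Proof of Corollary \ref{CONF}}

Condition on $K_n=k$ and let $\beta\in]0,\alpha[$. We have $d(\beta)/(d(\beta)+1)\geq\beta$. By Lemmas \ref{OLD}(b) and \ref{SEQ}(b), the variable $K_{1,n}$ is stochastically larger than $\mathcal B((k-d(\beta))^+,\beta)$. This is trivially true when $k\leq d(\beta)$. Hence the event
\[
\mathcal E_\beta=\big\{H\big(K_{1,n};(k-d(\beta))^+,\beta\big)\leq\gamma\big\}
\]
has conditional probability at most $\gamma$. Each $\mathcal E_\beta$ has the form $\{K_{1,n}\leq j_\beta\}$ with $j_\beta\in\{-1,0,\ldots,k\}$. Their union over $\beta<\alpha$ is therefore one of them. This union is $\{\overline\alpha_n<\alpha\}$, which proves \eqref{COVER}.

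For $0\leq j<m$, let $q(j,m)$ be the unique solution $\beta$ of $H(j;m,\beta)=\gamma$. By the normal approximation of the binomial law, if $m\to+\infty$ and $j/m\to\alpha$, then
\[
q(j,m)=\frac jm+z_{1-\gamma}\sqrt{\frac{\alpha(1-\alpha)}m}+o\Big(\frac1{\sqrt m}\Big).
\]
Fix $\alpha'\in]\alpha,1[$. Almost surely, $K_n\to+\infty$ and $\widehat\alpha_n\to\alpha$, so $q(K_{1,n},K_n-d(\alpha'))\leq\alpha'$ for large $n$. The function $H$ is nonincreasing in $m$ and in $\beta$, and $d(\beta)\leq d(\alpha')$ for $\beta\leq\alpha'$. Therefore, for large $n$,
\[
q(K_{1,n},K_n)\leq\overline\alpha_n\leq q(K_{1,n},K_n-d(\alpha')).
\]
Both bounds have the expansion \eqref{WALD}. \qed

\end{document}
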